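\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),font=\normalfont,leftmargin=0.75cm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\fmax}{f_{\max}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{On Univariate Spectral Max Functions at Local Maximizers:\\
The Non-Hermitian Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

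\begin{abstract}
Extending work of Boyd and Balakrishnan, Mitchell and Overton showed that the
largest eigenvalue of an analytic Hermitian family in one real variable has a
Lipschitz second derivative near each local maximizer. We remove the Hermitian
assumption. The spectral abscissa and spectral radius of any analytic family of
$n\times n$ matrices in one real variable are twice continuously differentiable
near each local maximizer. The second derivative has H\"older exponent $1/\ell$,
where $\ell\le n$ bounds the lengths of the active Puiseux cycles; in the
Hermitian case, $\ell=1$. For the abscissa, we determine exactly which leading
singular terms occur at maximizers, and the best exponent for polynomial
families of each size and degree. For tame (e.g., semialgebraic) families, twice
continuous differentiability needs only $2m-g+1$ continuous derivatives of the
family, where $m$ and $g$ range over the algebraic and geometric multiplicities
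of the active eigenvalues. For the abscissa, this number is optimal for every
Jordan structure.
\end{abstract}

\section{Introduction}

Let $\dom\subseteq\R$ be open, let $A:\dom\to\C^{n\times n}$ be a matrix family,
and let $\alpha$ and $\rho$ denote the spectral abscissa and spectral radius,
i.e., the largest real part and the largest modulus of the eigenvalues. An
eigenvalue attaining the relevant maximum is called \emph{active}. For
$0<\beta\le1$, a function is $\Cs^{k,\beta}$ if its $k$th derivative is locally
H\"older continuous with exponent $\beta$; we also write $\Cs^{k,0}=\Cs^k$.

When $A$ is real analytic and Hermitian, $\alpha\circ A$ is the largest
eigenvalue $\lmax\circ A$. Mitchell and Overton \cite[Theorem~4.2]{MitO22},
generalizing a result of Boyd and Balakrishnan \cite{BoyB90} on transfer
functions, showed that this function is $\Cs^{2,1}$ near every local maximizer.
Their proof relies on Rellich's theorem, which makes $\lmax\circ A$ a maximum of
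finitely many analytic functions. Without symmetry there is no such
representation. The family
$\left[\begin{smallmatrix}0&1\\ t&0\end{smallmatrix}\right]$ has eigenvalues
$\pm\sqrt t$, and its abscissa is not even Lipschitz.

Nevertheless, the second derivative survives at maximizers. We prove the
following.
\begin{enumerate}
\item For \emph{every} analytic family, $\alpha\circ A$ and $\rho\circ A$ are
$\Cs^{2,1/\ell}$ near each local maximizer, where $\ell\le n$ bounds the lengths
of the Puiseux cycles of the active eigenvalues (Theorem~\ref{thm:main} and
Corollary~\ref{cor:main}). The theorem of Mitchell and Overton is contained in
the case $\ell=1$.
\item The leading singular terms that $\alpha\circ A$ can have at a maximizer,
for analytic $A$, are characterized by a condition on the exponent and three
inequalities on the coefficients (Theorems~\ref{thm:realize}
and~\ref{thm:main}).
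\item For polynomial families of size $n\ge2$, the best H\"older exponent for
the second derivative of $\alpha\circ A$ near maximizers is
$1/\lfloor n/2\rfloor$ in degree one, $1/(n-1)$ in degree two, and $1/n$ in
higher degrees (Theorems~\ref{thm:polyex} and~\ref{thm:poly}).
\item If $A$ is merely $\Cs^q$, with $q\ge 2m-g+1$ for each active eigenvalue of
algebraic multiplicity $m$ and geometric multiplicity $g$, then $\alpha\circ A$
and $\rho\circ A$ have second-order expansions at their maximizers. If $A$ is
also tame, they are $\Cs^2$ nearby. For $\alpha$, both this threshold and the
accompanying H\"older exponents are optimal for every Jordan structure
(Theorems~\ref{thm:finiteex} and~\ref{thm:finite}).
\end{enumerate}

The observation that a bound on the real parts of all branches restricts a
Puiseux series is not new. Burke and Overton \cite{BurO92,BurO94} used it in
their one-sided, first-order analysis of $\alpha$ and $\rho$. Closest to the
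mechanism behind (i) is a theorem of Knese \cite{Kne15}, refined by Bickel,
Knese, Pascoe and Sola \cite{BKPS21}, on polynomials with no zeros in the product
of two upper half-planes. At a real zero, each branch is either analytic or has
no fractional powers up to a nonreal term of even order. Our
Lemma~\ref{lem:cycle} uses the same idea of rotating a branch by roots of unity.
We combine it with a class of singularities that is closed under taking maxima.
Regarding (iv), eigenvalues can be chosen twice differentiable for $\Cs^2$
families of normal matrices \cite{Rai13}, as can the roots of real-rooted monic
polynomials of degree $m$ with $\Cs^{2m}$ coefficients \cite{COP12}. The use of
tameness to obtain smooth roots is due to Rainer \cite{Rai11}. Here we assume
neither normality nor a real spectrum.

\section{Singularities of max functions at local maximizers}
\label{sec:max}

Call a real function $f$ a \emph{Puiseux function} at $x$ if, for some positive
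integer $N$ and all small $\eps\ge0$, it has convergent expansions
\[
  f(x\pm\eps)=\sum_{r\in\{0,\,1/N,\,2/N,\ldots\}} c_r^\pm(f)\,\eps^r .
\]
We set $c_r^\pm(f)=0$ for all other $r\geq0$. An exponent $r$ is \emph{regular}
for $f$ if either $r$ is an integer and $c_r^-(f)=(-1)^rc_r^+(f)$, or $r$ is not
an integer and $c_r^+(f)=c_r^-(f)=0$. Let $s(f)>0$ be the smallest exponent that
is not regular. If there is none, then $f$ is analytic at $x$ and we put
$s(f)=\infty$. If $s=s(f)$ is finite, then
\begin{equation}\label{eq:lead}
  f(x+\eps)=P(\eps)+a\eps^s+o(\eps^s),\qquad
  f(x-\eps)=P(-\eps)+b\eps^s+o(\eps^s)
\end{equation}
as $\eps\downarrow0$, where $P$ is a polynomial of degree less than $s$,
$a=c_s^+(f)$ and $b=c_s^-(f)$. We call $(s,a,b)$ the \emph{leading singularity}
of $f$ at $x$.

\begin{lemma}\label{lem:holder}
Let $f$ be a Puiseux function at $x$, let $k\ge0$ be an integer, and let
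$0<\beta\le1$. Then $f$ is $\Cs^{k,\beta}$ near $x$ if and only if
$s(f)\ge k+\beta$.
\end{lemma}
\begin{proof}
If $f$ is $\Cs^{k,\beta}$, then $f(x+\eps)$ is a polynomial plus
$O(|\eps|^{k+\beta})$, so all exponents below $k+\beta$ are regular. Conversely,
if they are regular, the corresponding terms form a single polynomial in $\eps$.
The remainder $R(\eps)$ is analytic for small $\eps\ne0$, and termwise
differentiation gives $R^{(j)}(\eps)=O(|\eps|^{k+\beta-j})$ for $0\le j\le k+1$.
Thus $R$ is $\Cs^k$, and $R^{(k)}$ is H\"older continuous because
$\int_u^v|\eps|^{\beta-1}\,d\eps\le\frac2\beta(v-u)^\beta$.
\end{proof}

For a positive rational number $s=p/d$ in lowest terms, define
\[
  \kappa(s)=\begin{cases}\cos(\pi/d)&\text{if $p$ is odd,}\\
  1&\text{if $p$ is even.}\end{cases}
\]
A triple $(s,a,b)$ is \emph{admissible} if $s$ is not an even integer and
\begin{equation}\label{eq:adm}
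  a+b>0,\qquad a\ge\kappa(s)\,b,\qquad b\ge\kappa(s)\,a .
\end{equation}
A Puiseux function is \emph{admissible at $x$} if it is analytic there or its
leading singularity is admissible. For odd integers $s$, condition
\eqref{eq:adm} just says that $a+b>0$. The next lemma explains it for the other
exponents.

\begin{lemma}\label{lem:roots}
Let $s=p/d$ be in lowest terms with $d\ge2$, and for $c\in\C$ let
\[
  a(c)=\max_{\zeta^d=1}\Re(c\zeta),\qquad
  b(c)=\max_{\zeta^d=(-1)^p}\Re(c\zeta).
\]
Then $(s,a,b)$ is admissible if and only if $(a,b)=(a(c),b(c))$ for some
$c\neq0$.
\end{lemma}
\begin{proof}
If $p$ is even, then $d\ge3$ and both conditions say that $a=b>0$. Let $p$ be
odd, so that $\kappa=\kappa(s)\in[0,1)$. For $c\ne0$, let $\psi\in[0,\pi/d]$ be
the distance from $\arg c$ to $(2\pi/d)\mathbb Z$. Then $a(c)=|c|\cos\psi$ and
$b(c)=|c|\cos(\pi/d-\psi)$, whence
\[
  \bigl(b(c)-\kappa a(c),\ a(c)-\kappa b(c)\bigr)
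  =|c|\sin\tfrac\pi d\,\bigl(\sin\psi,\ \sin(\tfrac\pi d-\psi)\bigr).
\]
As $c$ varies, these pairs fill the closed positive quadrant minus the origin.
The linear map $(a,b)\mapsto(b-\kappa a,a-\kappa b)$ is invertible and its
components sum to $(1-\kappa)(a+b)$, so the preimage of that set is described
by~\eqref{eq:adm}.
\end{proof}

\begin{theorem}\label{thm:closed}
If finitely many functions $f_j$ are admissible at $x$, then so is
$\fmax=\max_jf_j$. If $s(\fmax)$ is finite and not an integer, then it equals
$s(f_j)$ for some $j$.
\end{theorem}
\begin{proof}
Write $f=\fmax$. For small $\eps>0$, a nonzero convergent Puiseux series has the
sign of its first nonzero coefficient. Hence $f$ coincides with one of the
$f_j$, say $f_R$, just to the right of $x$, and with one of them, say $f_L$,
just to the left. In particular, $f$ is a Puiseux function. We may assume that
it has a leading singularity $(s,a,b)$.

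Let $r=\min\{s,s(f_R)\}$. The exponents below $r$ are regular for both $f$ and
$f_R$. Since the right coefficients of these functions agree, so do their left
coefficients below $r$. As $f_R\le f$, we obtain
\begin{equation}\label{eq:compare}
  c_r^+(f_R)=c_r^+(f),\qquad c_r^-(f_R)\le c_r^-(f).
\end{equation}
Suppose that $r<s$. Then $r=s(f_R)$ is not an even integer and is regular for
$f$, so $c_r^+(f)+c_r^-(f)=0$. By \eqref{eq:compare},
$c_r^+(f_R)+c_r^-(f_R)\le0$, contrary to the admissibility of $f_R$. Therefore
$r=s\le s(f_R)$.

We have $c_s^-(f_R)\ge\kappa(s)c_s^+(f_R)$: this is part of \eqref{eq:adm} if
$s=s(f_R)$, and it holds with equality if $s$ is regular for $f_R$. So
\eqref{eq:compare} gives $b\ge\kappa(s)a$. The same argument with $f_L$ gives
$a\ge\kappa(s)b$.

If $s$ were an even integer, these inequalities would give $a=b$, making $s$
regular for $f$. If $s$ is an odd integer, they give $a+b\ge0$, and equality
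would again make $s$ regular. Finally, if $s$ is not an integer, then $a$ or $b$
is nonzero; by symmetry, assume that $a\ne0$. Then $s=s(f_R)$ and
$a+b\ge c_s^+(f_R)+c_s^-(f_R)>0$.
\end{proof}

An admissible singularity bends the graph upward, so at a maximizer it must be
preceded by a regular term that bends it downward.

\begin{theorem}\label{thm:atmax}
Let $f$ be admissible at $x$, with $f(x)=\gamma$, and let $C$ be a constant.
\begin{enumerate}
\item If $f(x+\eps)\le\gamma+C|\eps|$ for all small $|\eps|$, then $s(f)\ge1$.
\item If $f(x+\eps)\le\gamma+C\eps^2$ for all small $|\eps|$, then $s(f)>2$ and
$f'(x)=0$.
\item If $x$ is a local maximizer and $f$ is not constant near $x$, then there
are an integer $k\ge1$ and $M<0$ such that
$f(x+\eps)=\gamma+M\eps^{2k}+o(\eps^{2k})$ and $s(f)>2k$.
\end{enumerate}
\end{theorem}
\begin{proof}
All three claims are clear for analytic $f$, so assume \eqref{eq:lead}. If
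$s<2$, then $P$ is affine and
\[
  f(x+\eps)+f(x-\eps)-2\gamma=(a+b)\eps^s+o(\eps^s),\qquad a+b>0.
\]
This proves (i), and it gives $s\ge2$ in (ii). Admissibility excludes $s=2$. So
in (ii), $f$ is differentiable at $x$, and the upper bound forces $f'(x)=0$. In
(iii), $P$ cannot be constant, since then $a\le0$ and $b\le0$. The lowest-order
term of $P-\gamma$ has degree less than $s$, so it determines the sign of
$f-\gamma$ on both sides of $x$. Hence its degree is even and its coefficient is
negative.
\end{proof}

\section{Examples for which the spectral abscissa has limited smoothness at a
maximizer}
\label{sec:examples}

Before applying these results to eigenvalues, we show what can go wrong. Let
$J_d$ be the $d\times d$ matrix with ones on the superdiagonal and zeros
elsewhere, and let $E_d$ be the $d\times d$ matrix whose only nonzero entry is a
one in position $(d,1)$. A matrix with superdiagonal $w_1,\ldots,w_{d-1}$, entry
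$w_d$ in position $(d,1)$, and zeros elsewhere has characteristic polynomial
\begin{equation}\label{eq:shift}
  z^d-w_1w_2\cdots w_d .
\end{equation}

\begin{theorem}\label{thm:realize}
Let $(s,a,b)$ be admissible, with $s=p/d>2$ in lowest terms, and let
$n\ge\max\{d,2\}$. Then there is a polynomial family $A:\R\to\C^{n\times n}$
such that $\alpha\circ A$ has a strict local maximizer at $0$ with leading
singularity $(s,a,b)$.
\end{theorem}
\begin{proof}
If $d=1$, then $s$ is odd and we take $A(t)=\diag(-t^2+at^s,-t^2-bt^s)$. If
$d\ge2$, we take $c$ from Lemma~\ref{lem:roots} and set
$A(t)=-t^2I+c(J_d+t^pE_d)$, whose eigenvalues are $-t^2+cw$ with $w^d=t^p$. In
both cases, $\alpha(A(\eps))=-\eps^2+a\eps^s$ and
$\alpha(A(-\eps))=-\eps^2+b\eps^s$ for $\eps\ge0$. To reach size $n$, append
diagonal entries equal to $-1$.
\end{proof}

The degree of these families grows with $s$ and $d$. To treat families of degree
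at most $D$, define, for $n\ge2$,
\begin{equation}\label{eq:nu}
  \nu(n,D)=\begin{cases}\lfloor n/2\rfloor&\text{if $D=1$,}\\
  n-1&\text{if $D=2$,}\\ n&\text{if $D\ge3$.}\end{cases}
\end{equation}

\begin{theorem}\label{thm:polyex}
If $\nu=\nu(n,D)\ge2$, then there is a real $n\times n$ polynomial family $A$ of
degree at most $D$ such that $0$ is a strict local maximizer of $\alpha\circ A$
and
\[
  \alpha(A(t))=-t^2+t^{2+1/\nu}+o(t^{2+1/\nu})\qquad\text{as }t\downarrow0 .
\]
In particular, $\alpha\circ A$ is not $\Cs^{2,\beta}$ near $0$ for any
$\beta>1/\nu$.
\end{theorem}
\begin{proof}
Let $K(t)=J_\nu+tE_\nu$, whose eigenvalues are the solutions of $w^\nu=t$. For
$D\ge3$, take $A(t)=-t^2I+t^2K(t)$. Then, for $\eps\ge0$,
\begin{equation}\label{eq:cubic}
  \alpha(A(\eps))=-\eps^2+\eps^{2+1/n},\qquad
  \alpha(A(-\eps))=-\eps^2+\cos(\pi/n)\,\eps^{2+1/n}.
\end{equation}

For $D=2$, take $A(t)=-t^2I+W(t)$ with
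$W(t)=t^2J_n+tE_n-\diag(0,\ldots,0,1)$. The characteristic polynomial of $W(t)$
is $w^\nu(w+1)-t^{2\nu+1}$. One root is near $-1$. The others are
$|t|^{2+1/\nu}(\zeta+o(1))$, where $\zeta$ runs through the solutions of
$\zeta^\nu=\operatorname{sign}t$.

For $D=1$, take
\[
  A(t)=\begin{bmatrix}0&tI\\-tI&-I-K(t)\end{bmatrix},
\]
with a diagonal entry $-1$ appended if $n$ is odd. The eigenvalues of the
displayed matrix are the roots of $z^2+(1+w)z+t^2$, where $w^\nu=t$. For each
$w$, one root is near $-1$ and the other is
\[
  -\frac{t^2}{1+w}+O(t^4)=-t^2+t^2w+O(|t|^{2+2/\nu}).
\]
In each case the stated expansion follows. Moreover,
$\alpha(A(t))=-t^2+o(t^2)$ on both sides of $0$, so $0$ is a strict local
maximizer.
\end{proof}

We next consider families with only finitely many derivatives.

\begin{theorem}\label{thm:finiteex}
Let $A_0\in\C^{n\times n}$ have an eigenvalue $z_0$ with $\Re z_0=\alpha(A_0)$,
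algebraic multiplicity $m$ and geometric multiplicity $g$, and let
$q_0=2m-g+1$. For each of the following properties, there is a semialgebraic
family $A$ having that property, with $A(0)=A_0$ and with $0$ a strict local
maximizer of $\alpha\circ A$.
\begin{enumerate}
\item $A$ is $\Cs^{q_0-1,1}$, but $\alpha\circ A$ is not twice differentiable
at $0$.
\item $A$ is $\Cs^{q,\theta}$, but $\alpha\circ A$ is not $\Cs^{2,\beta}$ near
$0$. Here the integer $q\ge q_0$ and the numbers $\theta\in[0,1]$ and $\beta$
are prescribed, subject to $\min\{1,q+\theta-q_0\}/m<\beta\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $A_0$ is in Jordan form, with leading $m\times m$ block
$z_0I+N$. The superdiagonal of $N$ consists of $m-g$ ones and $g-1$ zeros. To
form $A(t)$, replace these zeros by $t$, add a function $\psi(t)$ to entry
$(m,1)$, and subtract $t^2I$ from the whole matrix. By \eqref{eq:shift}, the
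leading block has eigenvalues $z_0-t^2+w$ with $w^m=t^{g-1}\psi(t)$. All other
eigenvalues have real part at most $\alpha(A_0)-t^2$. With $t_+=\max\{t,0\}$ and
$\psi(t)=2^{-m}t_+^r$, where $r\ge q_0$ is rational, we get
\begin{equation}\label{eq:finiteex}
  \alpha(A(t))=\alpha(A_0)-t^2+\tfrac12\,t_+^{\,2+(r-q_0)/m}.
\end{equation}
The choice $r=q_0$ proves (i). For (ii), if $q+\theta<q_0+1$, choose
$r>q+\theta$ with $(r-q_0)/m<\beta$. Otherwise $1/m<\beta\le1$, so $m\ge2$, and
we use the polynomial $\psi(t)=2^{-m}t^{q_0+1}$ instead. Then
\eqref{eq:finiteex} holds with $r=q_0+1$ for $t\ge0$, while
$\alpha(A(t))=\alpha(A_0)-t^2+o(t^2)$ for $t<0$. In both cases, the last
exponent in \eqref{eq:finiteex} lies strictly between $2$ and $2+\beta$.
\end{proof}

\begin{remark}\label{rem:flat}
If oscillation is allowed, no number of derivatives suffices, even for diagonal
matrices. The functions $f_{1,2}(t)=-t^2\pm e^{-1/t^2}\sin(1/t)$, with
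$f_{1,2}(0)=0$, are $\Cs^\infty$ and satisfy $f_{1,2}'(t)=-2t+o(t)$. Thus $0$ is
an isolated local maximizer of $\max\{f_1,f_2\}$. This maximum is not
differentiable at any of the points $1/(j\pi)$, where the graphs cross with
different slopes. This standard flat construction settles the $\Cs^\infty$ case
mentioned in \cite[Remark~3.3]{MitO22}.
\end{remark}

\section{Smoothness of spectral max functions and applications}
\label{sec:eigs}

For a continuous function $\varphi:\C\to\R$, consider the spectral max function
(in the terminology of \cite{BurE15})
\begin{equation}\label{eq:f}
  f(t)=\max\{\varphi(z): z\text{ is an eigenvalue of }A(t)\}.
\end{equation}
An eigenvalue $z$ of $A(x)$ is \emph{active} if $\varphi(z)=f(x)$. We say that
$\varphi$ is \emph{noncritical at $x$} if, as a function on $\R^2$, it is real
analytic with nonzero gradient near each active eigenvalue of $A(x)$. If $A$ is
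continuous and $t$ is near $x$, then the maximum in \eqref{eq:f} is attained at
an eigenvalue close to an active one.

In place of Rellich's theorem, we use the following classical result
\cite[section~II.1.2]{Kat95}.

\begin{theorem}[Puiseux]\label{thm:puiseux}
Let $A:\dom\to\C^{n\times n}$ be analytic, and let $z_0$ be an eigenvalue of
$A(x)$ with algebraic multiplicity $m$. There are positive integers $L_j$ with
sum $m$, and functions $h_j$ holomorphic near $0$ with $h_j(0)=z_0$, such that
for small $|\eps|>0$ the eigenvalues of $A(x+\eps)$ near $z_0$, counted with
multiplicity, are the numbers $h_j(u)$ with $u^{L_j}=\eps$.
\end{theorem}

Each pair $(h_j,L_j)$ is a \emph{cycle} of \emph{length} $L_j$, and it is active
if $z_0$ is. For Hermitian families, Rellich's theorem says that all lengths can
be taken to be one \cite[section~II.6.1]{Kat95}.

\begin{lemma}\label{lem:cycle}
Let $\varphi$ be noncritical at $x$, and let $(h,L)$ be an active cycle, with
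$h(u)=\sum_i\eta_iu^i$. Then
\[
  f_h(x+\eps)=\max_{u^L=\eps}\varphi(h(u))
\]
is admissible at $x$. Moreover, $s(f_h)=j/L$, where $j$ is the smallest index
not divisible by $L$ with $\eta_j\ne0$, or $j=\infty$ if there is none.
\end{lemma}
\begin{proof}
If $j=\infty$, then $h$ is a holomorphic function of $u^L$, so $f_h$ is
analytic. Let $j$ be finite. For $v\ge0$, each of $f_h(x\pm v^L)$ is the maximum
of the finitely many analytic functions $v\mapsto\varphi(h(\omega v))$ with
$\omega^L=\pm1$. It coincides with one of them for small $v$, so $f_h$ is a
Puiseux function.

Write $s=j/L=p/d$ in lowest terms, so that $d\ge2$. We have
\begin{equation}\label{eq:cycle}
  h(u)=Q(u^L)+\eta_ju^j+O(|u|^{j+1})
\end{equation}
for a polynomial $Q$ of degree less than $s$. The derivative of $\varphi$ at
$h(0)$ has the form $w\mapsto\Re(\xi w)$ with $\xi\ne0$. With $c=\xi\eta_j\ne0$,
the mean value theorem gives
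\[
  \varphi(h(u))=\varphi(Q(u^L))+\Re(cu^j)+O(|u|^{j+1}).
\]
Let $\eps>0$. Since $p$ and $d$ are coprime, as $u$ runs through the solutions
of $u^L=\pm\eps$, the power $u^j$ runs through all numbers $\eps^s\zeta$ with
$\zeta^d=(\pm1)^p$. Hence
\[
  f_h(x+\eps)=\varphi(Q(\eps))+a(c)\eps^s+o(\eps^s),\qquad
  f_h(x-\eps)=\varphi(Q(-\eps))+b(c)\eps^s+o(\eps^s).
\]
As $\varphi\circ Q$ is real analytic, Lemma~\ref{lem:roots} completes the proof.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $A:\dom\to\C^{n\times n}$ be analytic, let $f$ be given by \eqref{eq:f}, and
let $\varphi$ be noncritical at $x\in\dom$. Let $\ell$ bound the lengths of the
active cycles; the largest algebraic multiplicity of an active eigenvalue is
always such a bound. Then:
\begin{enumerate}
\item $f$ is admissible at $x$, and $s(f)$, if finite, has denominator at most
$\ell$;
\item if $x$ is a local maximizer, then $f$ is $\Cs^{2,1/\ell}$ near $x$;
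\item if $x$ is a local maximizer and $f$ is not constant near $x$, then there
are an integer $k\ge1$ and $M<0$ such that $f$ is $\Cs^{2k,1/\ell}$ near $x$ and
\begin{equation}\label{eq:expansion}
  f(x+\eps)=f(x)+M\eps^{2k}+O(|\eps|^{2k+1/\ell}).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Near $x$, the function $f$ is the maximum of the $f_h$ over the active cycles.
So (i) follows from Lemma~\ref{lem:cycle} and Theorem~\ref{thm:closed}. In
(iii), Theorem~\ref{thm:atmax}(iii) provides $k$ and $M$ with $s(f)>2k$. The
bound on the denominator gives $s(f)\ge2k+1/\ell$, and Lemma~\ref{lem:holder}
and Taylor's theorem give the rest. Finally, (ii) follows from (iii), the case
of constant $f$ being trivial.
\end{proof}

\begin{corollary}\label{cor:main}
Let $A:\dom\to\C^{n\times n}$ be analytic. Then $\alpha\circ A$ and
$\rho\circ A$ are $\Cs^{2,1/\ell}$ near each of their local maximizers, and the
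smallest eigenvalue modulus is $\Cs^{2,1/\ell}$ near each local minimizer at
which it is nonzero. Here $\ell\le n$ bounds the lengths of the active cycles.
\end{corollary}
\begin{proof}
Take $\varphi(z)=\Re z$, $|z|$ and $-|z|$, respectively. These are noncritical
at the points in question, unless $\rho\circ A$ vanishes at its maximizer. In
that case it vanishes identically nearby.
\end{proof}

\begin{remark}
For Hermitian $A$, taking $\ell=1$ recovers \cite[Theorem~4.2]{MitO22}. For
$n\ge2$, Theorems~\ref{thm:realize} and~\ref{thm:main} show that the leading
singularities of $\alpha\circ A$ at local maximizers, over all analytic
$n\times n$ families, are exactly the admissible triples $(s,a,b)$ in which
$s>2$ has denominator at most $n$. The gradient condition cannot be dropped:
$\varphi(z)=-|z|^2$ and $A(t)=J_2+tE_2$ give $f(t)=-|t|$.
\end{remark}

For families of low degree, a fractional exponent between $2$ and $3$ cannot
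come from too long a cycle. The resulting exponents match the examples in
Theorem~\ref{thm:polyex}.

\begin{theorem}\label{thm:poly}
Let $A$ be an $n\times n$ polynomial family of degree at most $D$, with $n\ge2$
and $D\geq1$. If $x$ is a local maximizer of \eqref{eq:f} and $\varphi$ is
noncritical at $x$, then $f$ is $\Cs^{2,1/\nu}$ near $x$, where $\nu=\nu(n,D)$
is defined in \eqref{eq:nu}.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:holder}, we may assume that
$D\in\{1,2\}$ and $2<s=s(f)<3$. By Theorem~\ref{thm:closed}, $s=s(f_h)$ for some
active cycle $(h,L)$. Then $s\ge2+1/L$, so it suffices to show that $L\le\nu$.

The polynomial $Q$ in \eqref{eq:cycle} has degree at most two. Let $Q_D$ be its
truncation to degree $D$, and put $B(\eps)=A(x+\eps)-Q_D(\eps)I$. The cycle
gives $L$ eigenvalues $h(u)-Q_D(u^L)$ of $B(\eps)$, where $u^L=\eps$. They are
nonzero for small $\eps\ne0$, because this holomorphic function of $u$ has a
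nonzero coefficient $\eta_j$. They are also $O(|\eps|^\sigma)$, where $\sigma=2$
if $D=1$ and $\sigma=s$ if $D=2$.

Write $\det(wI-B(\eps))=\sum_{i=0}^nb_i(\eps)w^{n-i}$, and let $i$ be the
largest index for which the polynomial $b_i$ is not identically zero. For small
$\eps\ne0$, the number $b_i(\eps)$ is, up to sign, the product of the nonzero
eigenvalues of $B(\eps)$. These are bounded, so
$b_i(\eps)=O(|\eps|^{\sigma L})$. Since $\deg b_i\le Dn$, we conclude that
$\sigma L\le Dn$. For $D=1$ this says that $2L\le n$, and for $D=2$ it gives
$L<n$.
\end{proof}

We now weaken analyticity. In view of Remark~\ref{rem:flat}, some condition must
exclude oscillation. Call a function or a matrix family \emph{tame} near $x$ if
its restriction to an interval around $x$ is definable in an o-minimal structure
on the real field \cite{DriM96}. Analytic and semialgebraic families, including
splines, are tame. If $A$ is tame, then so are $\alpha\circ A$ and
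$\rho\circ A$, because $\alpha$ and $\rho$ are semialgebraic.

\begin{theorem}\label{thm:finite}
Let $x$ be a local maximizer of \eqref{eq:f}, with $\varphi$ noncritical at $x$.
Let the active eigenvalues $z_i$ have algebraic multiplicities $m_i$ and
geometric multiplicities $g_i$, and put $q_i=2m_i-g_i+1$. Suppose that $A$ is
$\Cs^{q,\theta}$ near $x$, where $q\ge\max_iq_i$ and $\theta\in[0,1]$, and let
\[
  \beta=\min_i\frac{\min\{1,\ q+\theta-q_i\}}{m_i}.
\]
Then:
\begin{enumerate}
\item there is $M\le0$ such that $f(x+\eps)-f(x)-M\eps^2$ is both $o(\eps^2)$
and $O(|\eps|^{2+\beta})$;
\item if $f$ is tame near $x$, then it is $\Cs^{2,\beta}$ near $x$.
\end{enumerate}
If $A$ is Hermitian and $f=\lmax\circ A$, then both conclusions hold with $q=2$
and $\beta=\theta$, whatever the multiplicities.
\end{theorem}

The proof, which compares $A$ with its Taylor polynomial, is given in
Appendix~\ref{apdx:finite}. For the abscissa, Theorem~\ref{thm:finiteex} shows
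that neither the threshold $\max_iq_i$ nor the exponent $\beta$ can be improved
for general families, whatever the matrix $A(x)$. The last statement of the
theorem gives the full $\Cs^{2,1}$ conclusion of Mitchell and Overton for tame
$\Cs^{2,1}$ Hermitian families, such as $\Cs^2$ cubic splines.

\subsection{Level-set methods}

The regularity result of \cite{BoyB90} served to prove quadratic convergence of
the level-set iteration of \cite{BoyB90,BruS90}. Let $f$ have maximum value
$\gamma$ on a compact interval. Given a level $\gamma-\delta$ with $\delta>0$,
one step of the iteration evaluates $f$ at the midpoints of the components of
$\{t:f(t)>\gamma-\delta\}$, and takes the best value as the next level
$\gamma-\delta_+$. For non-Hermitian families, convergence remains superlinear
but need not be quadratic.

\begin{corollary}\label{cor:level}
Suppose that the maximum is attained at an interior point $x$ at which the
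hypotheses of Theorem~\ref{thm:main}(iii) hold. Then
$\delta_+=O(\delta^{1+1/\ell})$ as $\delta\downarrow0$. For every $\ell\ge2$,
this order is exact for the spectral abscissa of a real cubic family of size
$\ell$.
\end{corollary}
\begin{proof}
Put $y=(\delta/|M|)^{1/(2k)}$. By \eqref{eq:expansion}, for small $\delta$ the
component containing $x$ is $(x-\eps_-,x+\eps_+)$, with
$\eps_\pm=y(1+O(y^{1/\ell}))$. Its midpoint is within $O(y^{1+1/\ell})$ of $x$,
so $\delta_+=O(y^{2k(1+1/\ell)})=O(\delta^{1+1/\ell})$.

Now take \eqref{eq:cubic} with $n=\ell$, on a small interval around $0$. There
is a single component, $y=\delta^{1/2}$, and
\[
  \eps_+=y+\bigl(\tfrac12+o(1)\bigr)y^{1+1/\ell},\qquad
  \eps_-=y+\bigl(\tfrac12\cos\tfrac\pi\ell+o(1)\bigr)y^{1+1/\ell}.
\]
Hence $\delta_+/\delta^{1+1/\ell}\to\frac1{16}(1-\cos\frac\pi\ell)^2>0$.
\end{proof}

\subsection{Time-delay systems}

Consider the system $\dot v(\sigma)=A_0v(\sigma)+A_1v(\sigma-\tau)$, with delay
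$\tau\ge0$. When $\alpha(A_0)<0$, the test of Chen and Latchman \cite{CheL95}
for stability independent of the delay examines the size of
$\rho((\mathrm i\omega I-A_0)^{-1}A_1)$ over the real frequencies $\omega$. This
family is analytic but in general not normal. By Corollary~\ref{cor:main}, its
spectral radius is $\Cs^{2,1/n}$ near every peak.

Now let $A_0$, $A_1$ and $\tau\geq0$ depend analytically on a real parameter
$t$, and let $f(t)$ be the supremum of the real parts of the zeros of
\[
  F(t,z)=\det\bigl(zI-A_0(t)-A_1(t)e^{-z\tau(t)}\bigr).
\]
Let $x$ be a local maximizer, with $\gamma=f(x)$ finite. Any zero with
$\Re z\ge\gamma-1$ satisfies
$|z|\le\|A_0(t)\|+\|A_1(t)\|e^{(1-\gamma)\tau(t)}$. Thus $F(x,\cdot)$ has
finitely many rightmost zeros and, by Hurwitz's theorem, $f(t)$ is attained near
them when $t$ is near $x$. By the Weierstrass preparation theorem, these nearby
zeros are the roots of a monic polynomial whose coefficients are analytic in
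$t$. Theorem~\ref{thm:main}, applied to its companion matrix, shows that $f$ is
$\Cs^{2,1/m}$ near $x$, where $m$ is the largest multiplicity of a rightmost
zero.

\section{Concluding remarks}

For analytic families in one real variable, twice continuous differentiability
of the spectral abscissa and radius near maximizers requires neither symmetry
nor smooth eigenvalues. It holds because the leading singular term always bends
upward and never has even integer order. Symmetry improves the H\"older exponent
of the second derivative and, for tame families, reduces the number of
derivatives that are needed. The restriction to one variable is essential:
$\max\{-t_1^2-2t_2^2,\,-2t_1^2-t_2^2\}$ has points of nondifferentiability
arbitrarily close to its maximizer.

\appendix

\section{Proof of Theorem~\ref{thm:finite}}
\label{apdx:finite}

The first lemma is the classical determinant argument of Ostrowski and Elsner
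for spectral variation, adapted to take the geometric multiplicity into account.
The norm is the spectral norm.

\begin{lemma}\label{lem:variation}
Let $z_0$ be an eigenvalue of $A_0\in\C^{n\times n}$ with algebraic multiplicity
$m$ and geometric multiplicity $g$. Let $X_1(\eps)$ and $X_2(\eps)$ both be of
the form $A_0+O(|\eps|)$. There is a constant $C$ with the following property
for small $|\eps|$. If $z$ is one of the $m$ eigenvalues near $z_0$ of either
matrix, then the other matrix has an eigenvalue $z'$ near $z_0$ with
\[
  |z-z'|^m\le C\,\|X_1(\eps)-X_2(\eps)\|\,\bigl(|z-z_0|+|\eps|\bigr)^{g-1}.
\]
\end{lemma}
\begin{proof}
Put $\mu=|z-z_0|+|\eps|$. Every matrix $Y$ on the segment from $zI-X_1$ to
$zI-X_2$ is within $O(\mu)$ of $z_0I-A_0$, which has rank $n-g$. So the $g$
smallest singular values of $Y$ are $O(\mu)$. Since $\|\adj Y\|$ is the product
of the $n-1$ largest singular values, it is $O(\mu^{g-1})$. The derivative of
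the determinant at $Y$ is $Z\mapsto\operatorname{tr}((\adj Y)Z)$, and so
\[
  |\det(zI-X_1)-\det(zI-X_2)|=O\bigl(\|X_1-X_2\|\,\mu^{g-1}\bigr).
\]
One of these determinants vanishes. The other is the product of $m$ factors
$z-z'$, with $z'$ near $z_0$, and $n-m$ factors bounded away from zero. Take the
smallest of the first $m$ factors.
\end{proof}

The second lemma lets us differentiate an expansion. The case $\beta=0$ is
contained in \cite[Lemma~2.5]{Rai11}.

\begin{lemma}\label{lem:tame}
Let $R$ be a real function that is tame near $0$, with $R(0)=0$. If $R(\eps)$ is
both $o(\eps^2)$ and $O(|\eps|^{2+\beta})$, where $\beta\in[0,1]$, then $R$ is
$\Cs^{2,\beta}$ near $0$.
\end{lemma}
\begin{proof}
The monotonicity theorem \cite[4.1]{DriM96} says that the domain of a definable
function on an interval splits, after removal of finitely many points, into
intervals on which the function is $\Cs^3$ and monotone. Derivatives of
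definable functions are definable. Hence, on some interval $(0,\delta)$, $R$ is
$\Cs^3$ and $R'$, $R''$, $R'''$ are monotone.

Let $j\in\{1,2,3\}$ and $0<2a<\delta$. The $j$th forward difference of $R$ at
$a$ with step $a/j$ equals $(a/j)^jR^{(j)}(\xi)$ for some $\xi\in[a,2a]$.
Therefore $|R^{(j)}(\xi)|\le(2j/a)^j\max_{[a,2a]}|R|$. Taking $a=\eps/2$ and
$a=\eps$ gives one such point on each side of $\eps$, so by monotonicity,
\[
  |R^{(j)}(\eps)|\le(4j/\eps)^j\max_{[\eps/2,\,2\eps]}|R| .
\]
The same argument applies to the left of $0$. Thus $R'(\eps)=o(|\eps|)$ and
$R''(\eps)=o(1)$, so $R$ is $\Cs^2$ near $0$. If $\beta>0$, integrating the
bound $R'''(\eps)=O(|\eps|^{\beta-1})$, as in Lemma~\ref{lem:holder}, shows that
$R''$ is H\"older continuous with exponent $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemma~\ref{lem:tame}, it suffices to prove (i). Assume that $x=0$ and let
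$\gamma=f(0)$. Let $T$ be the Taylor polynomial of $A$ of degree $q$ at $0$, so
that $e(\eps)=\|A(\eps)-T(\eps)\|$ is both $o(|\eps|^q)$ and
$O(|\eps|^{q+\theta})$. Let $f_T$ be the function \eqref{eq:f} for the family
$T$. It has the same active eigenvalues at $0$ as $f$, although $0$ need not be
a maximizer of $f_T$. Let $\Delta_i(\eps)$ be the Hausdorff distance between the
sets of eigenvalues near $z_i$ of $A(\eps)$ and of $T(\eps)$. Since $\varphi$ is
Lipschitz near each $z_i$,
\begin{equation}\label{eq:ffT}
  |f(\eps)-f_T(\eps)|=O\bigl(\max_i\Delta_i(\eps)\bigr).
\end{equation}

We first show that all these eigenvalues are within $O(|\eps|)$ of the
corresponding $z_i$. As $q\ge q_i\ge m_i+1$, Lemma~\ref{lem:variation} gives
$\Delta_i=O(e^{1/m_i})=O(|\eps|)$. Since $f\le\gamma$ near $0$, it follows from
\eqref{eq:ffT} that $f_T(\eps)\le\gamma+C|\eps|$ for some $C$. Let $(h,L)$ be a
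cycle of $T$ at $z_i$. Then $f_h(0)=\gamma$ and $f_h\le f_T$, so $s(f_h)\ge1$ by
Theorem~\ref{thm:atmax}(i). By Lemma~\ref{lem:cycle}, $h(u)-z_i$ has no term of
degree less than $L$. Hence the eigenvalues of $T(\eps)$ near $z_i$ are
$z_i+O(|\eps|)$. Because $\Delta_i=O(|\eps|)$, so are those of $A(\eps)$.

With this information, a second application of Lemma~\ref{lem:variation} gives
\[
  \Delta_i(\eps)^{m_i}=O\bigl(e(\eps)\,|\eps|^{g_i-1}\bigr).
\]
Since $q_i+g_i-1=2m_i$, the distance $\Delta_i$ is both $o(\eps^2)$ and
$O(|\eps|^{2+(q+\theta-q_i)/m_i})$. By \eqref{eq:ffT},
\begin{equation}\label{eq:close}
  f(\eps)-f_T(\eps)\quad\text{is both $o(\eps^2)$ and $O(|\eps|^{2+\beta})$.}
\end{equation}
In particular, $f_T(\eps)\le\gamma+\eps^2$ for small $|\eps|$. Let
$\ell=\max_im_i$. By Theorems~\ref{thm:main}(i) and~\ref{thm:atmax}(ii), we have
$f_T'(0)=0$ and $s(f_T)\ge2+1/\ell$. So, for some $M$,
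\[
  f_T(\eps)=\gamma+M\eps^2+O(|\eps|^{2+1/\ell}).
\]
As $\beta\le1/\ell$, combining this with \eqref{eq:close} gives the expansion in
(i). Finally, $M\le0$ because $0$ is a local maximizer of $f$.

If $A$ is Hermitian and $\Cs^{2,\theta}$, then its Taylor polynomial $T$ of
degree two is Hermitian, and Weyl's inequality
$|\lmax(A(\eps))-\lmax(T(\eps))|\le e(\eps)$ gives \eqref{eq:close} directly,
with $\beta=\theta$. The rest of the argument then applies with $\ell=1$.
\end{proof}

\end{document}
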